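# The Exact Price of Freezing the Parameter in Adaptive Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction metrics for an uncertain nonlinear system are most easily designed for each parameter value separately, but their guarantee is lost once the parameter estimate moves. This paper determines exactly what such frozen-parameter metrics are worth for adaptive control in the worst case. Suppose they have rate $\alpha$, condition number $\chi$, and relative second derivative at most $\kappa$ in the parameter. For a parameter within distance $r$ of a nominal guess, the infimal overshoot that can be guaranteed at the full rate $\alpha$ is $\sqrt{\chi}\exp(\kappa r^2/4)$. This value is approached by a direct adaptive law with a pessimistic estimate, which needs no matching, excitation, or bound on the regressor, and tolerates disturbances and learning errors. No causal controller improves it, even for planar linear plants. A bound on the first derivative of the metric, in contrast, gives no guarantee independent of the number of parameters.

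## I. Introduction

Autonomous systems increasingly carry controllers and stability certificates that were learned offline for a whole family of models. To use them online, one must move between models without invalidating the certificates. This is hardest when the uncertainty is unmatched and the model has many parameters.

The adaptive Neural Contraction Metric (aNCM) of Tsukamoto, Chung, and Slotine [1] addresses this problem with a metric $M(x,x_d,\hat\theta)$ that depends on the estimate. The matrix inequality of [1, Theorem 4], however, contains $\dot{\hat\theta}$, which is itself computed from the metric. Remark 4 of [1] suggests removing this term by adaptation rate scaling [2], without saying what becomes of the exponential bound. We ask: *if the inequality is known only for frozen parameters, what is the best exponential bound that any controller can guarantee?*

The answer is governed by the curvature of the metric in the parameter. Our contributions are as follows.

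1. We replace the term containing $\dot{\hat\theta}$ by a convex curvature constraint (Lemma 1). A direct adaptive law then recovers the known-parameter tracking bound, up to one explicit factor (Theorem 1).
2. We prove that this overshoot factor is optimal among all causal controllers, including the constant in its exponent (Theorem 2).
3. We show that a Lipschitz bound cannot replace the curvature bound (Theorem 3). We also give a scalar plant with $p$ parameters on which the usual update laws overshoot by at least $e^{\sqrt p}/2$, while the new law has overshoot bounded in $p$ (Section V).

*Related Work.* Parameter-dependent Lyapunov functions were treated in [3], [4] under matching or growth conditions, and contraction metrics in [5] under extended matching. Adaptive control Lyapunov functions [6] avoid these conditions, but must stabilize a modified system that depends on the function being sought. Rate scaling [2], [7] starts from frozen certificates and addresses asymptotic convergence. The transient bounds of [8] use a robust metric and an estimator with nonincreasing error. Triggered least squares [9] recovers the nominal rate without disturbances, although each jump of the estimate may cost a further factor. In discrete time, [10] treats certainty-equivalent predictive control with a gain tied to a regressor bound, and [11] finds the exact minimax peak for a scalar plant. To our knowledge, none of these obtains, from frozen certificates, the nominal rate with an overshoot independent of both $p$ and the regressor.

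Several of our tools have precedents. Worst-case estimates and the associated envelope argument come from minimax adaptive control [12], [13]. State-dependent terms in an estimate are used in immersion and invariance [14], and normalization by the Lyapunov function appears in [3], [4]. Our estimate also resembles regularized online learning with a predictable term [15].

*Notation.* The Euclidean norm is $\|\cdot\|$, the semidefinite order is $\preceq$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The true parameter is $\theta$, a candidate value is $\vartheta$, and $\partial_v$ is the derivative with respect to $\vartheta$ in the direction $v\in\mathbb R^p$.

## II. NCM with Frozen Parameters

As in [1], the plant and the target share an unknown constant parameter:

$$
\dot x=f(x,t;\theta)+B(x,t;\theta)u+d,\qquad 
\dot x_d=f(x_d,t;\theta)+B(x_d,t;\theta)u_d(x_d,t). \tag{1}
$$

The states $x,x_d\in\mathbb R^n$ are measured, the target exists for all $t\ge0$, and $d$ is measurable with $\|d(t)\|\le\bar d$. The functions $f,B,u_d$ are smooth, and $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^p$. We take $f$ and $B$ affine in $\theta$, which covers multiplicatively separable systems after the augmentation in [1, Remark 3]. With $\xi=(x,x_d)$, we write (1) as

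$$
\dot\xi=F(\xi,u,t;\theta)+(d,0),\qquad F=F_0(\xi,u,t)+Y(\xi,u,t)\theta, \tag{2}
$$

and we set $\mathtt e=x-x_d$.

**Assumption 1.** We are given a symmetric $C^2$ matrix $M(\xi,t,\vartheta)$ and a locally Lipschitz feedback $k(\xi,t,\vartheta)$, with $k=u_d$ when $\mathtt e=0$. Let $V=\mathtt e^\top M\mathtt e$. There are constants $\alpha,\underline\omega,\overline\omega>0$ and $\epsilon_\ell,\kappa\ge0$ such that

$$
\overline\omega^{-1}I\preceq M\preceq\underline\omega^{-1}I, \tag{3}
$$

$$
\partial_tV+\nabla_\xi V^\top F(\xi,k,t;\vartheta)\le-2\alpha V+2\epsilon_\ell\sqrt V, \tag{4}
$$

$$
\partial_v^2M\preceq\kappa M\quad\text{for all }\|v\|=1. \tag{5}
$$

These hold for all $x$, $t$, and $\vartheta\in\Theta$, and for all $x_d$ that the target may visit. We put $\chi=\overline\omega/\underline\omega$.

The parameter is frozen in (4), so no adaptation law enters the assumption. The matrix $M$ may be a trained network, with $\epsilon_\ell$ measuring its residual. The following lemma relates Assumption 1 to the design conditions of [1].

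**Lemma 1.** *Let $W=M^{-1}$, and for $R\succ0$ consider the aNCM feedback*

$$
k=u_d-R^{-1}B(x,t;\vartheta)^\top M\mathtt e. \tag{6}
$$

*Let $A\mathtt e=f(x)+B(x)u_d-f(x_d)-B(x_d)u_d$, evaluated at $(t,\vartheta)$, and let $\dot W$ be the derivative along the frozen closed loop. Then (4) holds with $\epsilon_\ell=0$ if*

$$
-\dot W+2\operatorname{sym}(AW)-2BR^{-1}B^\top\preceq-2\alpha W. \tag{7}
$$

*Moreover, (5) is equivalent to the linear matrix inequality*

$$
\begin{bmatrix}\kappa W+\partial_v^2W&\partial_vW\\ \partial_vW&W/2\end{bmatrix}\succeq0\quad\text{for all }\|v\|=1. \tag{8}
$$

*Proof.* Evaluating the quadratic form (7) at $M\mathtt e$ and using $\dot M=-M\dot WM$ gives (4). Next,

$$\partial_v^2M=M\big(2(\partial_vW)W^{-1}(\partial_vW)-\partial_v^2W\big)M.$$

Multiplying (5) by $W$ on both sides and taking a Schur complement gives (8). ∎

Thus the design remains convex in $W$ whenever $\dot W$ does not depend on the input.

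## III. Pessimistic Adaptive Neural Contraction Metrics

This section constructs the adaptive law, bounds its tracking error, and proves that its overshoot is optimal.

### A. Adaptation Law

Fix a nominal guess $\theta_0$, constants $\delta,\sigma\ge0$, and a gain $\gamma>0$ with $\gamma\kappa<2$. Define

$$
S=\sqrt{V+\delta^2},\qquad U=\log S,\qquad \psi(\vartheta)=\frac{\|\vartheta-\theta_0\|^2}{2\gamma}.
$$

The controller has the state $\eta\in\mathbb R^p$ and is given by

$$
\hat\theta=\arg\max_{\vartheta\in\Theta}G,\qquad G=U(\xi,t,\vartheta)+\eta^\top\vartheta-\psi(\vartheta), \tag{9}
$$

$$
u=k(\xi,t,\hat\theta),\qquad \dot\eta=Y^\top\nabla_\xi U-\frac{\sigma}{S}\eta,\qquad\eta(0)=0, \tag{10}
$$

where $S$ and $\nabla_\xi U$ are evaluated at $\vartheta=\hat\theta$.

The first term of $\dot\eta$ is the update direction of [1] divided by $S^2$. The essential change is the term $U$ in (9). It favors parameters under which the present error looks large, even if those parameters have not yet affected the motion.

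**Lemma 2.** *Under Assumption 1, on the region $S>0$, the maximizer in (9) is unique and locally Lipschitz in $q=(\xi,t,\eta)$. The maximum $G^*(q)$ is $C^1$, and $\nabla G^*(q)=\nabla_qG(q,\hat\theta)$.*

*Proof.* For a unit vector $v$, (5) gives

$$
\partial_v^2U=\frac{\partial_v^2V}{2S^2}-\frac{(\partial_vV)^2}{2S^4}\le\frac\kappa2 .
$$

Hence $G$ is strongly concave in $\vartheta$ with modulus $1/\gamma-\kappa/2>0$. Let $\vartheta_i$ be the maximizer at $q_i$ for $i=1,2$. Adding the two first-order optimality inequalities yields

$$
(1/\gamma-\kappa/2)\|\vartheta_1-\vartheta_2\|\le\|\nabla_\vartheta G(q_1,\vartheta_2)-\nabla_\vartheta G(q_2,\vartheta_2)\|,
$$

which proves the Lipschitz property. The gradient formula follows by letting $q_2\to q_1$ in

$$
G(q_2,\vartheta_1)-G(q_1,\vartheta_1)\le G^*(q_2)-G^*(q_1)\le G(q_2,\vartheta_2)-G(q_1,\vartheta_2).\qquad∎
$$

### B. Exponential Boundedness

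**Theorem 1.** *Suppose that Assumption 1 holds and that (1) is controlled by (9)–(10). In both cases below, the solution exists for all $t\ge0$.*

*(i) If $\bar d=\epsilon_\ell=\delta=\sigma=0$ and $\mathtt e(0)\neq0$, then*

$$
\|\mathtt e(t)\|\le\sqrt\chi\,e^{\psi(\theta)}e^{-\alpha t}\|\mathtt e(0)\|. \tag{11}
$$

*(ii) Let $\delta,\sigma>0$, and suppose $\|\nabla_xV\|\le2c\sqrt V$ for a constant $c$. With $b=\epsilon_\ell+c\bar d+\alpha\delta$,*

$$
\|\mathtt e(t)\|\le \sqrt{\overline\omega}\,e^{\psi(\theta)}\left[\Big(\frac{\|\mathtt e(0)\|}{\sqrt{\underline\omega}}+\delta\Big)e^{-\alpha t}+\frac{\sigma e^{b/\sigma-1}}{\alpha}(1-e^{-\alpha t})\right]. \tag{12}
$$

*Proof.* By Lemma 2, there is a unique local solution. Let

$$\tilde\theta=\hat\theta-\theta,\qquad \Phi=G^*-\eta^\top\theta,\qquad Z=e^\Phi.$$

The true parameter is a candidate in (9), so $\Phi\ge U(\xi,t,\theta)-\psi(\theta)$. Together with (3), $\eta(0)=0$, and $\psi\ge0$, this gives

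$$
\|\mathtt e\|\le\sqrt{\overline\omega}\,e^{\psi(\theta)}Z,\qquad Z(0)\le\|\mathtt e(0)\|/\sqrt{\underline\omega}+\delta. \tag{13}
$$

From now on, $V$, $S$, $U$, and their partial derivatives are evaluated at $\hat\theta$. The definition of $\Phi$ gives

$$
\eta^\top\tilde\theta=\Phi-U+\psi(\hat\theta)\ge\log(Z/S). \tag{14}
$$

By Lemma 2, the derivative of $\Phi$ contains no term in $\dot{\hat\theta}$. Using (2) and (10), we have almost everywhere

$$
\begin{aligned}
\dot\Phi&=\partial_tU+\nabla_\xi U^\top F(\xi,u,t;\theta)+\nabla_xU^\top d+\dot\eta^\top\tilde\theta\\
&=\partial_tU+\nabla_\xi U^\top F(\xi,u,t;\hat\theta)+\nabla_xU^\top d-\frac\sigma S\eta^\top\tilde\theta .
\end{aligned}
$$

The first two terms of the last line equal the left side of (4) divided by $2S^2$. In case (i), this gives $\dot\Phi\le-\alpha$, and (11) follows from (13).

In case (ii), we use (14), $V=S^2-\delta^2$, $\sqrt V\le S$, and $\delta\le S$ to obtain

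$$
\dot\Phi\le-\alpha+\frac{b-\sigma\log(Z/S)}{S}.
$$

Multiply by $Z$ and put $\nu=Z/S$. The function $\nu(b-\sigma\log\nu)$ is largest at $\log\nu=b/\sigma-1$, so

$$
\dot Z\le-\alpha Z+\sigma e^{b/\sigma-1}.
$$

Integrating and applying (13) gives (12).

It remains to prove global existence. On any bounded time interval, these estimates bound $\xi$, and hence $u$, because $\hat\theta\in\Theta$. In case (ii), $S\ge\delta$. In case (i), the identity $k=u_d$ at $\mathtt e=0$ and local Lipschitz continuity give $\|\dot{\mathtt e}\|\le L\|\mathtt e\|$ on that interval, so $S$ again stays away from zero. The right side of the equation for $\eta$ therefore grows at most linearly in $\eta$, and the solution continues. ∎

**Remark 1.** For $\sigma=b$ and $\delta\to0$, (12) is exactly $e^{\psi(\theta)}$ times the bound that (3)–(4) give when $\theta$ is known. Any other $\sigma>0$ still yields a finite bound for every $\bar d$. If $M$ does not depend on $x$, one can take $c=1/\sqrt{\underline\omega}$. In case (ii), (10) also implies $\|\eta(t)\|\le\sup_{[0,t]}\|Y^\top\nabla_\xi S\|/\sigma$. No uniform bound on $\eta$ is claimed in case (i).

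### C. Optimality Among Causal Controllers

Let $d=0$. The *overshoot* of a trajectory is $\sup_{t\ge0}e^{\alpha t}\|\mathtt e(t)\|/\|\mathtt e(0)\|$.

Given the initial states, a *causal controller* assigns a locally integrable input to each $\theta\in\Theta$, subject to one restriction. If two parameters give the same right side of (1) on $[0,t]$, they must receive the same input on $[0,t]$. This includes every well-posed deterministic feedback, with unlimited memory, gain, and probing.

Our examples share the following conventions.

- The target is $x_d=0$, $u_d=0$, and $\Theta=[-r/\sqrt p,r/\sqrt p]^p$, so that $\|\theta\|\le r$.
- An interval $[0,T]$ is divided into finitely many phases. In each phase, $s(t)$ rises from $0$ to $1$, and $\sqrt{\dot s}$ is smooth with compact support inside the phase.
- We set $B=0$ unless an input is displayed. After time $T$, we set $\dot x=0$ and keep $M$ constant.

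We verify (4) with $\alpha=\epsilon_\ell=0$. Passing to the variables $e^{-\alpha t}(x,u)$ then produces any desired $\alpha>0$, while preserving the values of $M$, the form (6), and the overshoot. Since $T$ can be arbitrarily small, accepting a slower decay rate does not avoid the lower bounds.

**Theorem 2.** *Let $\alpha,\kappa,r,\varepsilon>0$ and $\chi>1$. For all large $p$, there is a smooth linear time-varying plant with two states, one input, and known $B$, which satisfies Assumption 1 with these constants, $\epsilon_\ell=0$, and the feedback (6), and which has the following property. For every causal controller and every $x(0)=(y_0,0)\ne0$, some $\theta\in\Theta$ produces an overshoot of at least*

$$
\sqrt\chi\,e^{\kappa r^2/4}-\varepsilon .
$$

*Proof.* Write $x=(y,z)$, and set $\mu=\sqrt{\kappa/2}$, $a=\mu r/\sqrt p$, and $\iota=p^{-2}$. Take $p$ so large that $a\le1$ and $(1+a)^4\le\chi$. Choose $R^{-1}=\rho$ with $4\iota\rho\ge a^2$.

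There are $p$ rounds of three phases each. In round $j$, the metric is the matrix $N(t,\vartheta)$ defined by

$$
x^\top Nx=y^2+\zeta^2,\qquad\zeta=z-w(t)\mu\vartheta_jy, \tag{15}
$$

and the plant is as follows.

| Phase | $w$ | $\dot y$ | $\dot z$ |
|---|---|---|---|
| A | $s$ | $-\iota\dot sy$ | $-\iota\dot sz+\sqrt{\dot s}\,u$ |
| B | $1-s$ | $0$ | $-\dot s\mu\theta_jy$ |
| C | $0$ | $-\dot s\mu\theta_jz$ | $\dot s\mu\theta_jy$ |

One final phase follows the last round. It has $\dot x=g\dot sx$ and $M=e^{-2gs}I$, where $e^g=\sqrt\chi/(1+a)$.

We first check Assumption 1. The eigenvalues of $N$ lie between $(1+a)^{-2}$ and $(1+a)^2$. Thus (3) holds with $\underline\omega=(1+a)^{-2}$ and $\overline\omega=\chi\underline\omega$. For a unit vector $v$,

$$x^\top(\partial_v^2N)x=2w^2\mu^2v_j^2y^2\le\kappa\, x^\top Nx,$$

which is (5). In phase A, the feedback (6) is $u=-\rho\sqrt{\dot s}\,\zeta$, and hence

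$$
\dot V/2=\dot s\,(-\iota V-\rho\zeta^2-\mu\vartheta_jy\zeta)\le0
$$

by the choice of $\rho$. With $\theta=\vartheta$, both $y$ and $\zeta$ are constant in phase B. Phase C is a rotation with $M=I$, and the final phase also preserves $V$. This proves (4).

Now fix a causal controller, and suppose that $\theta_1,\dots,\theta_{j-1}$ have been chosen. The state $(y,z)$ at the end of phase A of round $j$ does not depend on $\theta_j,\dots,\theta_p$. For $\mu\theta_j=\pm a$, phases B and C change its first coordinate to

$$
y\cos a\mp(z\mp ay)\sin a=(\cos a+a\sin a)\,y\mp z\sin a .
$$

One of the two signs makes the absolute value at least $(\cos a+a\sin a)|y|$, and we choose that sign. Each phase A multiplies $y$ by $e^{-\iota}$, whatever the input. By induction,

$$
\frac{\|x(T)\|}{\|x(0)\|}\ge\frac{\sqrt\chi}{1+a}\,e^{-p\iota}(\cos a+a\sin a)^p .
$$

Since $\cos a+a\sin a=1+a^2/2+O(a^4)$ and $pa^2=\kappa r^2/2$, the right side tends to $\sqrt\chi\,e^{\kappa r^2/4}$. ∎

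**Corollary 1.** *Fix $\alpha,\kappa,r>0$ and $\chi>1$. Consider all systems that satisfy Assumption 1 with $\bar d=\epsilon_\ell=0$ and with $\Theta$ contained in the ball of radius $r$ about $\theta_0$. Call $C$ achievable if each such system has a causal controller whose overshoot is at most $C$ for all parameters and initial states. Then*

$$
\inf\{C: C\text{ is achievable}\}=\sqrt\chi\,\exp(\kappa r^2/4). \tag{16}
$$

*Proof.* Let $\gamma\uparrow2/\kappa$ in (11), and let $\varepsilon\downarrow0$ in Theorem 2. ∎

**Remark 2.** The plant in Theorem 2 is linear, and its metric does not depend on the state. It therefore satisfies the full matrix inequality (7) for every target. Since $y_0$ is arbitrary, the frozen inequality alone cannot yield a bound of the form $\sqrt\chi\|\mathtt e(0)\|+\text{constant}$, which is the form obtained in [1] under its stronger hypotheses.

## IV. Practical Application of Pessimistic aNCM Control

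This section examines what must be required of a learned metric and records two extensions of the method.

### A. Metrics with Only a Lipschitz Bound

Learned metrics are often regularized through their first derivatives, for example by spectral normalization. One might hope to replace (5) by

$$
-\ell M\preceq\partial_vM\preceq\ell M\quad\text{for all }\|v\|=1. \tag{17}
$$

The next theorem shows that this fails, however small $\ell$ is and however close $\chi$ is to one.

**Theorem 3.** *Let $\alpha,\ell,r>0$, and take $p\ge2$ such that $a=\ell r/(2\sqrt p)\le1$. There is a smooth planar single-input plant with a smooth metric that satisfies (3) with $\chi=e^{5a}$, (4) with $\epsilon_\ell=0$ and the feedback (6), and (17). From $x(0)=(2,0)$, every causal controller has overshoot at least $\frac12\exp(\ell r\sqrt p/12)$ for some $\theta\in\Theta$.*

*Proof.* Use (15) with $\mu=\ell/2$ and $\iota=p^{-2}$, and take $\rho\ge\max\{a^2/(4\iota),1/(2a)\}$. Define

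$$
M=e^{\lambda(t)h(y,\zeta)}N,\qquad h(y,\zeta)=\frac{a\zeta^2}{\zeta^2+a^2(1+y^2)},
$$

where $\lambda(t)\in[0,1]$ is specified below. The function $h$ is nondecreasing along rays from the origin. It also satisfies

$$
0\le h\le a,\qquad\zeta\,\partial_\zeta h\ge0,\qquad|y\,\partial_\zeta h|\le1,\qquad(y^2+\zeta^2)h\le\zeta^2/a. \tag{18}
$$

The first bound gives (3), because $e^a(1+a)^4\le e^{5a}$. The third gives $|\partial_vh|\le\mu$. Since $\pm\partial_vN\preceq\mu N$ by (15), we obtain (17).

Each of the $p$ rounds now has four phases.

1. Phase A of Theorem 2 is run with $\lambda=0$.
2. We set $w=1$, $\lambda=s$, $\dot y=0$, and $\dot z=\sqrt{\dot s}\,u$. The feedback (6) gives $\dot\zeta=-\rho\dot se^{sh}\zeta$. By (18), $\dot V\le e^{sh}\dot s\,\zeta^2(1/a-2\rho)\le0$.
3. Phase B of Theorem 2 is run with $\lambda=1$. For $\theta=\vartheta$, it preserves $y$ and $\zeta$, and hence $V$.
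4. We set $w=0$, $\lambda=1-s$, and
$$\dot x=\frac{\dot s\,h(x)}{2+(1-s)x^\top\nabla h(x)}\,x.$$
The denominator is at least $2$, and differentiation shows that $V=\|x\|^2e^{(1-s)h(x)}$ is constant.

Thus (4) holds. The fourth phase is radial and preserves $V$, so it multiplies $y$ by $e^{h/2}$, with $h$ evaluated at the start of that phase. The factor $e^{-\iota}$ in phase A is the only decrease of $y$. Hence $y\ge2e^{-1/p}\ge1$ throughout.

By causality, the state $(y,z)$ after the second phase of round $j$ does not depend on $\theta_j,\dots,\theta_p$. Choose $\mu\theta_j=\pm a$ so that $|z-\mu\theta_jy|\ge ay$. At the start of the fourth phase, we then have

$$h\ge \frac{ay^2}{1+2y^2}\ge \frac a3.$$

After $p$ rounds, $y$ has grown by a factor of at least $e^{-1/p}e^{pa/6}\ge\frac12e^{\ell r\sqrt p/12}$. ∎

### B. Additional Remarks on Implementation

*1) Training and online computation.* Theorem 1 applies to the network itself, for as long as the trajectory stays in the region where Assumption 1 holds. Every positive definite $C^2$ network satisfies (5) on a compact region for some $\kappa$, and (16) says how much is gained by reducing $\kappa$ in training. The additional online cost relative to [1] is the strongly concave maximization (9).

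*2) Other regularizers.* The proofs of Lemma 2 and Theorem 1 use only that $\psi$ is smooth and nonnegative and that $G$ is strongly concave. A sufficiently convex Bregman divergence, as in [16], may therefore replace the quadratic. The factor in (11) and (12) remains $e^{\psi(\theta)}$.

*3) Adaptive control Lyapunov functions.* The same maximization resolves the self-reference in [6]. For $\dot x=f(x)+Y(x)\theta+B(x)u$, that definition asks for a smooth $V_a(x,\beta)$, positive definite and radially unbounded in $x$, such that

$$
\inf_u\nabla_xV_a^\top\big[f+Y(\beta+\gamma\nabla_\beta V_a)+Bu\big]<0\quad\text{for all }x\ne0,\ \beta\in\mathbb R^p. \tag{19}
$$

**Proposition 1.** *Let $V(x,\vartheta)$ be smooth, and let it be a radially unbounded control Lyapunov function for each frozen $\vartheta\in\mathbb R^p$. If $\nabla_\vartheta^2V\preceq\kappa(1+V)I$ and $\gamma\kappa<2$, then*

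$$
V_a(x,\beta)=\max_{\vartheta\in\mathbb R^p}\Big\{\tfrac12\log(1+V(x,\vartheta))-\frac{\|\vartheta-\beta\|^2}{2\gamma}\Big\}
$$

*is an adaptive control Lyapunov function.*

*Proof.* The objective is strongly concave, as in Lemma 2. Its maximizer $\hat\theta$ therefore exists and is smooth by the implicit function theorem. We have $V_a(0,\beta)=0$ and $V_a\ge\frac12\log(1+V(x,\beta))$. Also, $\beta+\gamma\nabla_\beta V_a=\hat\theta$, and $\nabla_xV_a$ is a positive multiple of $\nabla_xV(x,\hat\theta)$. Hence (19) is the frozen inequality at $\hat\theta$. ∎

## V. Comparison with Existing Adaptation Laws

We compare the laws on an example that can be solved by hand. Call an estimator *regressor-driven* if it starts at $\hat\theta=0$ and keeps $\hat\theta_j=0$ until the $j$th column of $Y$ first becomes nonzero. With diagonal gains and zero initial estimate, this includes the update of [1], its rate-scaled version [2], and least squares, whatever the size of the gains.

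**Proposition 2.** *For each $p$, there is a scalar linear plant satisfying Assumption 1 with $r=1$, $\kappa=4$, $\chi=e^{4/\sqrt p}$, and $\epsilon_\ell=0$, on which (6) with any regressor-driven estimator has overshoot at least $e^{\sqrt p}/2$ for some $\theta\in\Theta$. The law (9)–(10) with $\theta_0=0$, $\gamma=0.4$, and $\delta=\sigma=0$ has overshoot at most $e^{1.25+2/\sqrt p}$ for all $\theta\in\Theta$.*

*Proof.* Let $R=1$ and $\iota>0$. Round $j$ has two phases. The first is

$$
\dot x=(1-\iota)B^2x+Bu,\qquad B=\sqrt{\dot s/(2s+\iota)},\qquad M=e^{2s\vartheta_j}.
$$

Under (6), the inequality $e^{2s\vartheta_j}\ge1+2s\vartheta_j$ gives

$$
\frac{\dot V}{2V}=B^2\big[(2s+\iota)\vartheta_j+1-\iota-e^{2s\vartheta_j}\big]\le\iota B^2(\vartheta_j-1)\le0 .
$$

The second phase has $\dot x=\dot s\theta_jx$ and $M=e^{2(1-s)\vartheta_j}$, and it preserves $V$ when $\theta=\vartheta$. Conditions (3) and (5) are immediate, so the upper bound follows from (11).

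A regressor-driven estimator has $\hat\theta_j=0$ throughout the first phase of round $j$. There $\dot x=-\iota B^2x$, so $x$ is multiplied by $(1+2/\iota)^{-\iota/2}$. This factor tends to one as $\iota\to0$, and we fix $\iota$ so that its $p$th power is at least $1/2$. The second phase multiplies $x$ by $e^{\theta_j}$. Taking every $\theta_j=1/\sqrt p$ completes the proof. ∎

For $p=100$, the regressor-driven laws overshoot by more than $11{,}000$. With the same metric and feedback, the pessimistic law overshoots by less than $4.3$.

## VI. Conclusion

Frozen-parameter contraction metrics of bounded curvature suffice for adaptive control at the full nominal rate. The worst-case price of not knowing the parameter is exactly $\exp(\kappa r^2/4)$, and $\kappa$ can be limited by a convex constraint at the design stage. This value is a supremum over systems, approached as the number of parameters grows, so a particular plant may admit a smaller overshoot. We have not shown that the steady-state term in (12) is optimal.
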